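# Causal Inference in Longitudinal Data under Interference and Feedback: Exact Limits on Decay and Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under interference, one unit's treatment can change the confounders of other units, and hence their later treatments. Dependence then spreads in every period. This paper determines when inverse probability weighted estimators of marginal structural models remain asymptotically normal. Suppose that interference in each period decays like neighborhood size to the power $-\alpha$. For spatial data with $T$ periods, normality is guaranteed if and only if $\alpha^{-1}+\dots+\alpha^{-T}<1$. For networks with exponential growth, the condition is $(1+1/\alpha)^T<2$. The horizon may also grow with the number of units $N$, with no decay of influence over time. In dimension $\nu$ with $\alpha>2$, the exact condition is then $T^\nu N^{1/\alpha}=o(\sqrt N)$. We also find the optimal rate of estimation below the fixed-horizon thresholds, and the horizon at which every estimator becomes inconsistent. For spatial data, a single bandwidth yields valid confidence intervals under each of these normality conditions.

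## 1 Introduction

Many interventions are assigned repeatedly, in response to what has happened so far. A health agency directs this year's campaign to villages where infection was common last year, and a regulator inspects plants where air quality has worsened. Marginal structural models (MSMs) fitted by inverse probability weighting are designed for such data (Robins et al., 2000). Wang and Jetsupphasuk (2021), hereafter WJ, carry this method over to unknown interference. Their main theorem states that a weighted least squares (WLS) estimator of the average marginalized response (AMR) is asymptotically normal when the number of periods is fixed and outcomes satisfy approximate neighborhood interference (ANI) at a fast enough rate.

However, infection and air quality also respond to treatments given elsewhere. A treatment can therefore alter the next treatment of a neighbor, which alters that of a more distant unit, and so on. Two questions follow. How quickly must interference decay when it is relayed over $T$ periods? And how long can a study run before normal approximation fails?

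In this paper, we answer both questions exactly. We impose ANI one period at a time, with an error of order neighborhood size to the power $-\alpha$. On a lattice, the conditions of WJ require $\alpha>6$. We show that the true threshold is the golden ratio for two periods, is about $1.839$ for three, and is always below $2$. For $\alpha>2$, the horizon can grow polynomially in $N$ even if early treatments never lose their influence, and we find the exact admissible order. Networks with exponential growth behave differently: their threshold increases linearly in $T$.

Each condition is matched by a counterexample that includes the boundary case. Strictly below the fixed-horizon thresholds, no estimator is root-$N$ consistent, and WLS attains the best possible rate. We also provide a conservative variance estimator for spatial data and allow for estimated propensity scores.

This paper builds on several lines of work. ANI is due to Leung (2022), who studies one round of independent assignments using the limit theory of Kojevnikov et al. (2021). Leung and Loupos (2022) impose ANI on both selection and outcomes in a static model, and the idea of composing two local approximations comes from there. Jenish and Prucha (2012) and Jiang et al. (2025) prove general limit theorems under conditions on the overall dependence of the summands on underlying inputs. Under feedback, that overall dependence is the quantity to be determined. For longitudinal data, Li and Liu (2026) obtain normality of a doubly robust estimator under dependency-graph conditions, while Jia et al. (2023) handle long horizons through temporal mixing. The large-$T$ extension in WJ also assumes that the distant past fades. To our knowledge, no earlier work identifies the decay that a given horizon requires or the longest horizon that a given decay permits.

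Several of our tools are standard. Truncation over geometric scales follows Maxwell and Woodroofe (2000) and Wang and Woodroofe (2013). Revealing independent inputs through a martingale is used by Penrose (2001), among others. Our propagation bounds and multiscale constructions are similar in spirit to work on long-range interactions (Foss-Feig et al., 2015; Chatterjee and Dey, 2016), although the models and exponents differ.

Section 2 sets out the framework, and Section 3 reviews the estimator. Section 4 contains the main results, Section 5 gives two extensions, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 The Framework

### 2.1 Set Up

Units $j\in\mathcal N=\{1,\dots,N\}$ are followed over periods $1,\dots,T$, where $T$ may depend on $N$. In period $t$ we observe confounders $L_j^{(t)}$ and then a treatment $A_j^{(t)}\in\{0,1\}$. An outcome $Y_j$ is recorded at the end. As in WJ, only the treatments are random. Each $L_j^{(t)}$ is an unknown fixed function of all units' treatments before period $t$, and $Y_j$ is an unknown fixed function of the full treatment array $\mathbf A$.

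The units carry a metric $d_{ij}$, with neighborhoods $B(i,p)=\{j:d_{ij}\le p\}$. We measure neighborhood size by a function $v$, in one of two settings.

- **Spatial setting.** Units are points $x_j\in\mathbb R^\nu$ with Euclidean distance, and $v(p)=(1+p)^\nu$.
- **Network setting.** The metric is path length in a possibly weighted graph, and $v(p)=e^p$. Other exponential rates reduce to this one by rescaling the metric.

The positive constants $C$ and $c$ may change between occurrences. They do not depend on $N$, the unit, the period or the radius, and they may depend on $T$ only when $T$ is fixed.

**An illustration.** Restricting interference in outcomes alone is not enough. Place the units on a line and take $T=2$. Assign first-period treatments by fair coins, let $L_j^{(2)}=A_1^{(1)}$, and treat unit $j$ in period 2 with probability $(1+2L_j^{(2)})/4$. Set $Y_j=A_{j+1}^{(2)}$ for $j<N$ and $Y_N=0$. Outcome interference has range one. Yet, given $A_1^{(1)}$, the weighted mean outcome for each history converges to $(1+2A_1^{(1)})/4$, while its target converges to $1/2$.

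The structural equations of WJ permit this example, but their proof treats distant treatments as independent. Some restriction on feedback is therefore necessary.

### 2.2 Estimands

Let $\mathcal T\subseteq\{1,\dots,T\}$ contain a fixed number $s\ge1$ of periods. Taking $T$ fixed and $\mathcal T=\{1,\dots,T\}$ gives the setting of WJ. In a long study, $\mathcal T$ may contain early periods as well as recent ones.

Fix $d\ge0$ and nonempty sets $\Omega_j(d)\subseteq B(j,d)$. Let $\mu_j(d)$ be the average of $Y_i$ over $i\in\Omega_j(d)$. For $a\in\{0,1\}^{\mathcal T}$, let $E_{j,a}$ denote expectation when $A_j^{\mathcal T}$ is set to $a$ and all other treatments follow the prevailing policy, responding to the history as it unfolds. The AMR and its saturated MSM are

$$
\mu(a;d)=\frac1N\sum_{j=1}^N E_{j,a}[\mu_j(d)],\qquad \big(\mu(a;d)\big)_a=\mathbf M\beta(d),
$$

where $\mathbf M$ is a fixed invertible $2^s\times2^s$ matrix. Contrasts at $d=0$ describe direct effects, and contrasts at $d>0$ describe spillovers.

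## 3 Identification and Estimation

### 3.1 Identification Assumptions

**Assumption 1 (Sequential randomization).** Given all treatments before period $t$, the variables $A_j^{(t)}$, $j\in\mathcal N$, are independent Bernoulli variables. Their probabilities $\pi_j^{(t)}$ are functions of the observed history.

**Assumption 2 (Positivity).** There is $\eta>0$ such that $\eta\le\pi_j^{(t)}\le1-\eta$ for all $j$ and all $t\in\mathcal T$.

The propensity $\pi_j^{(t)}$ may depend on the history of any unit, so treatment diffusion need not have bounded range. We take the propensities for $t\in\mathcal T$ as known until Section 5.

### 3.2 Estimator

Define

$$
w_j(a)=\prod_{t\in\mathcal T}\frac{\mathbf 1\{A_j^{(t)}=a^{(t)}\}}{a^{(t)}\pi_j^{(t)}+(1-a^{(t)})(1-\pi_j^{(t)})}.
$$

This is the likelihood ratio of the intervened assignment law to the observed one. Hence $E[w_j(a)]=1$ and $\mu(a;d)=N^{-1}\sum_jE[w_j(a)\mu_j(d)]$, which is the identification formula of WJ. Since the model is saturated, their WLS estimator equals

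$$
\hat\mu(a;d)=\frac{\sum_jw_j(a)\mu_j(d)}{\sum_jw_j(a)},\qquad \hat\beta(d)=\mathbf M^{-1}\big(\hat\mu(a;d)\big)_a,
$$

with $0/0=0$. A stabilizing factor that depends only on $a$ cancels from the ratio. We also write

$$
\varepsilon_j(a)=w_j(a)\{\mu_j(d)-\mu(a;d)\},\qquad \psi_j=\mathbf M^{-1}\big(\varepsilon_j(a)\big)_a .
$$

## 4 Large-Sample Theory

### 4.1 Asymptotic Distribution

**Assumption 3 (Bounded outcomes and growth).** For all $j$ and $p\ge0$, $|Y_j|\le C$ and $|B(j,p)|\le Cv(p)$.

Let $X_j^{(t)}$ be a subvector of $L_j^{(t)}$, possibly empty, and call $S_j^{(t)}=(X_j^{(t)},A_j^{(t)})$ the state of unit $j$. The next assumption needs to hold for only one choice of $X$, which the researcher need not know.

**Assumption 4 (Sequential ANI with exponent $\alpha>0$).** For all $j$, $p\ge0$ and $2\le t\le T$, there are functions $\pi_{j,p}^{(t)}$ and $X_{j,p}^{(t)}$ of the states in $B(j,p)$ before period $t$ such that

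$$
E\big|\pi_j^{(t)}-\pi_{j,p}^{(t)}\big|+P\big(X_j^{(t)}\ne X_{j,p}^{(t)}\big)\le Cv(p)^{-\alpha}.
$$

For all $j$ and $p\ge0$, there is a function $Y_{j,p}$ of the states in $B(j,p)$ through period $T$ such that

$$
E|Y_j-Y_{j,p}|\le Cv(p)^{-\alpha}. \tag{1}
$$

At the same rate, the ANI condition of WJ reads

$$
E\big|Y_j(\mathbf A)-Y_j(\mathbf A_{B(j,p)},\tilde{\mathbf A}_{\mathcal N\setminus B(j,p)})\big|\le Cv(p)^{-\alpha}, \tag{2}
$$

where $\tilde{\mathbf A}$ is an independent copy of $\mathbf A$. Averaging over $\tilde{\mathbf A}$ shows that (2) implies (1). Thus Assumption 4 holds with $X$ empty if outcomes and confounders satisfy (2) and each propensity is a uniformly Lipschitz function of a fixed number of the unit's own variables. A nonempty $X$ also covers contagion that passes directly between confounders. Nothing in the assumption requires the past to be forgotten.

**Assumption 5 (Nondegeneracy).** The smallest eigenvalue of $\Sigma_N(d)=N\operatorname{Var}[\hat\beta(d)]$ is bounded away from zero for large $N$.

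The cost of relaying interference over $k$ periods is measured by

$$
\chi_k=\begin{cases}\alpha^{-1}+\alpha^{-2}+\dots+\alpha^{-k}&\text{in the spatial setting},\\ (1+1/\alpha)^k-1&\text{in the network setting},\end{cases}
$$

with $\chi_0=0$.

**Theorem 1.** *Let Assumptions 1–5 hold, and suppose that either*

*(a) $T$ is fixed and $\chi_T<1$, or*

*(b) the setting is spatial and $T^\nu N^{1/\alpha}=o(\sqrt N)$.*

*Then*

$$
\Sigma_N(d)^{-1/2}\sqrt N\,\{\hat\beta(d)-\beta(d)\}\to N(0,\mathbf I)\quad\text{in distribution}.
$$

Condition (a) asks that $\alpha$ exceed the following values.

| $T$ | 1 | 2 | 3 | 4 | 5 | large $T$ |
|---|---|---|---|---|---|---|
| Spatial | 1 | 1.618 | 1.839 | 1.928 | 1.966 | increases to $2$ |
| Network | 1 | 2.414 | 3.847 | 5.285 | 6.725 | about $T/\log 2$ |

For comparison, suppose that neighborhoods have size of order $v(p)$, the ANI coefficient has order $v(p)^{-\alpha}$, and $\Sigma_N(d)$ is bounded. Theorem 1 of WJ then needs a radius $q_N$ with $v(q_N)^2=o(\sqrt N)$ and $N^{3/2}v(q_N/2)^{-\alpha}\to0$. This forces $\alpha>6$ in space and $\alpha>12$ in networks, before feedback is taken into account.

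Condition (b) requires $\alpha>2$ and has a simple interpretation. Among $N$ units, the longest response within one period can span a distance of order $N^{1/(\alpha\nu)}$. Over $T$ periods, a single event can therefore reach about $T^\nu N^{1/\alpha}$ units, and this number must be small relative to $\sqrt N$. In the plane, $\alpha=4$ permits $T=o(N^{1/8})$, and exponential decay permits $T\le N^{1/4-\epsilon}$ for any $\epsilon>0$.

### 4.2 Sharpness

Neither condition can be weakened. Let $\mathbf 1$ be the history that is treated in every period of $\mathcal T$.

**Theorem 2.** *Let $d=0$, and suppose that either*

*(a) $\chi_{T_0}\ge1$ for some fixed $T_0\le T$, or*

*(b) the setting is spatial, $\alpha>2$ and $T^\nu N^{1/\alpha}\ge c\sqrt N$.*

*Then there is a sequence of populations satisfying Assumptions 1–5 in which no deterministic centering and scaling makes $\hat\mu(\mathbf 1;0)$ converge to $N(0,1)$.*

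*Suppose further that $\chi_{T_0}>1$ in (a), or that $T^\nu N^{1/\alpha}\ge N^{1/2+\epsilon}$ for some $\epsilon>0$ in (b). Then the populations can be chosen so that $X$ is empty, $\pi_j^{(t)}=(1+2L_j^{(t)})/4$, and all outcomes and confounders satisfy (2).*

If a little-$o$ condition fails only along a subsequence, the constructions apply along that subsequence. The second part of the theorem shows that the critical exponents are unchanged under the original form of ANI, with each treatment driven by the unit's own confounder.

The next result shows that changing the estimator does not remove the difficulty.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(a) If $T$ is fixed and $\chi_T>1$, then $E\|\hat\beta(d)-\beta(d)\|\le CN^{-1/(1+\chi_T)}$. Conversely, for each large $N$ there are two populations satisfying the assumptions such that any estimator of $\mu(\mathbf 1;0)$ errs by at least $cN^{-1/(1+\chi_T)}$, with probability at least $1/4$, in one of them.*

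*(b) Let the setting be spatial and $\alpha>1$. If $T^\nu N^{1/\alpha}=o(N)$, then $\hat\beta(d)$ is consistent. If $T^\nu N^{1/\alpha}\ge cN$, the converse in (a) holds with an error bounded away from zero.*

### 4.3 Variance Estimation

In the spatial setting, we use the product Bartlett kernel of Conley (1999) with bandwidth $b=N^{1/(2\nu)}$. Let $\hat\psi_j$ be $\psi_j$ with $\hat\mu$ in place of $\mu$, and define

$$
K_{ij}=\prod_{l=1}^\nu\Big(1-\frac{|x_{il}-x_{jl}|}{b}\Big)_+,\qquad \hat\Sigma(d)=\frac1N\sum_{i,j}K_{ij}\hat\psi_i\hat\psi_j' .
$$

**Theorem 4.** *In the spatial setting, under the conditions of Theorem 1, $\hat\Sigma(d)$ is positive semidefinite. For every deterministic sequence of unit vectors $u$ and every $\epsilon>0$,*

$$
P\big(u'\hat\Sigma(d)u\ge(1-\epsilon)\,u'\Sigma_N(d)u\big)\to1 .
$$

*Wald intervals for $u'\beta(d)$ therefore have at least their nominal asymptotic coverage.*

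The bandwidth depends on neither $\alpha$ nor $T$.

## 5 Extensions

**Estimated Propensity Scores.** For $t\in\mathcal T$, suppose that $\operatorname{logit}\pi_j^{(t)}=\gamma_t'V_j^{(t)}$. Here $V_j^{(t)}$ is a bounded vector of fixed dimension, observed before $A_j^{(t)}$, whose coordinates admit approximations as in (1). Define

$$
\xi_{jt}=V_j^{(t)}(A_j^{(t)}-\pi_j^{(t)}),\qquad \mathcal I_t=\frac1N\sum_jE[\xi_{jt}\xi_{jt}'],\qquad H_t=\frac1N\sum_jE[\psi_j\xi_{jt}'],
$$

and let $\phi_j=\psi_j-\sum_{t\in\mathcal T}H_t\mathcal I_t^{-1}\xi_{jt}$.

**Proposition 1.** *Estimate each $\gamma_t$ by maximum likelihood, and suppose that the eigenvalues of $\mathcal I_t$ are bounded away from zero. Then Theorems 1 and 4 hold for the resulting estimator, with $N^{-1}\operatorname{Var}(\sum_j\phi_j)$ replacing $\Sigma_N(d)$ throughout, including in Assumption 5, and with the sample analogue of $\phi_j$ replacing $\hat\psi_j$.*

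**The Borderline Exponent.** When $T\to\infty$, Theorems 1 and 2 leave only the spatial case $\alpha=2$. There the horizon can grow, but very slowly.

**Proposition 2.** *Let the setting be spatial and $\alpha=2$. Under Assumptions 1–5, the conclusion of Theorem 1 holds if $T\le(1-\epsilon)\log_2\log N$ for some $\epsilon>0$. The first conclusion of Theorem 2 holds if $T\ge\log_2\log N$.*

## 6 Conclusion

Feedback makes the number of periods part of the condition for valid inference. In space, any exponent $\alpha\ge2$ covers every fixed horizon, and larger exponents cover polynomially long studies. In networks with exponential growth, every finite exponent eventually becomes insufficient.

These thresholds are worst-case statements, and a particular population may behave better. Unlike WJ, we bound the largest neighborhood rather than moments of neighborhood sizes, and we exclude a vanishing normalized variance. Exact thresholds for networks with hubs, and for nonparametrically estimated propensities, remain open.

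---

# Supplementary Material

## A Additional Technical Details

Bars denote averages over units. By Assumption 1, we may write $A_j^{(t)}=\mathbf 1\{U_j^{(t)}\le\pi_j^{(t)}\}$ with independent uniform variables $U_j^{(t)}$. The *seeds* $U_j=(U_j^{(t)})_{t\le T}$ are independent across units.

### A.1 Linearization

**Lemma A.1.** *Under Assumptions 1–3, for every $J\subseteq\mathcal N$,*

$$
E\Big(\sum_{j\in J}\{w_j(a)-1\}\Big)^4\le C|J|^2 . \tag{3}
$$

*Moreover, $E\|\hat\beta(d)-\beta(d)-\bar\psi\|\le CN^{-1/2}$. If $\bar\psi\to0$ in probability, then $N\,E\|\hat\beta(d)-\beta(d)-\bar\psi\|^2\to0$.*

*Proof.* Telescope the product defining $w_j(a)$ over $t\in\mathcal T$. The sum in (3) splits into $s$ parts. Given the treatments before the corresponding period, each part is a sum of $|J|$ independent, centered and bounded variables. This gives (3).

Next, $\bar\varepsilon(a)=\bar w(a)\{\hat\mu(a;d)-\mu(a;d)\}$, including when $\bar w(a)=0$. Therefore

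$$
\hat\mu(a;d)-\mu(a;d)-\bar\varepsilon(a)=\{1-\bar w(a)\}\{\hat\mu(a;d)-\mu(a;d)\}.
$$

The first factor on the right has $L^4$ norm $O(N^{-1/2})$, and the second is bounded. This proves the first-moment bound. If $\bar\psi\to0$ in probability, the second factor tends to zero in probability and hence in $L^4$. The Cauchy–Schwarz inequality gives the last claim. ∎

### A.2 Propagation of Interference

Call uniformly bounded functions $(f_j)$ of the treatments a *local array* if they admit approximations $f_{j,p}$ as in (1). The arrays $Y_j$, $A_j^{(t)}$ and $\pi_j^{(t)}$ are local. So is $\mu_j(d)$: for $p\ge d$, average $Y_{i,p-d}$ over $\Omega_j(d)$ and use $v(p)\le Cv(p-d)$. A Lipschitz function of a fixed number of local arrays is local. In particular, $u'\psi_j$ is local, uniformly over unit vectors $u$.

For a local array, define

$$
f_j^R=E[f_j\mid U_i,\ i\in B(j,R)],\qquad \delta(R)=\max_jE|f_j-f_j^R| .
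$$

By boundedness, $E(f_j-f_j^R)^2\le C\delta(R)$.

**Lemma A.2.** *Let Assumptions 1–4 hold and let $R\ge0$.*

*(a) For fixed $T$, $\delta(R)\le Cv(R)^{-1/\chi_T}$. In the spatial setting, $\delta(R)\le CT^Cv(R)^{-1/\chi_T}$ uniformly in $T$.*

*(b) In the spatial setting with $\alpha>1$, $\delta(R)\le CT^{\alpha\nu}v(R)^{1-\alpha}$ uniformly in $T$.*

*Proof.* Fix $i$. Run a second copy of the process with the same seeds in $B(i,R)$ and independent seeds elsewhere, and mark its variables with a star. By Jensen's inequality, $E|f_i-f_i^R|\le E|f_i-f_i^*|$. For any $p$, comparing both variables with their local approximations gives

$$
E|f_i-f_i^*|\le Cv(p)^{-\alpha}+C\,P\{\text{the two state histories differ on }B(i,p)\}. \tag{4}
$$

Call unit $j$ *irregular at $(t,p)$* if, in at least one copy,

$$
S_j^{(t)}\ne\big(X_{j,p}^{(t)},\ \mathbf 1\{U_j^{(t)}\le\pi_{j,p}^{(t)}\}\big).
$$

Since $U_j^{(t)}$ is independent of earlier states, this event has probability at most $Cv(p)^{-\alpha}$. The copies agree on $B(i,R)$ in period 1, because $X_j^{(1)}$ and $\pi_j^{(1)}$ are constants. For later periods, the triangle inequality gives the following pathwise fact.

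> Suppose the copies agree on $B(i,r)$ through period $t-1$, where $p\le r\le R$. If no unit of $B(i,r-p)$ is irregular at $(t,p)$, then they agree on $B(i,r-p)$ through period $t$.

(a) Choose $0=r_0\le r_1\le\dots\le r_T=R$. In period $t\ge2$, apply the fact with $k=T+2-t$, $r=r_k$ and $p=r_k-r_{k-1}$. Then apply (4) with $p=r_1$. A union bound yields

$$
\delta(R)\le C\sum_{k=1}^Tv(r_{k-1})\,v(r_k-r_{k-1})^{-\alpha}. \tag{5}
$$

In the network setting, take $r_k=\chi_k\log z$, where $z=v(R)^{1/\chi_T}$. Since $\alpha(\chi_k-\chi_{k-1})=1+\chi_{k-1}$, every term of (5) equals $1/z$.

In the spatial setting with $R\ge T$, choose $z\ge1$ so that the increments $r_k-r_{k-1}=z^{\chi_k/\nu}$ sum to $R$. Then $v(r_k)\le(k+1)^\nu z^{\chi_k}$. Since $\alpha\chi_k=1+\chi_{k-1}$, every term of (5) is at most $T^\nu/z$. Also $1/z\le\{(T+1)^\nu/v(R)\}^{1/\chi_T}$ and $1/\chi_T\le\alpha$. This proves the bound. For $R<T$, it follows from boundedness.

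(b) We may assume $R\ge1$. Let $\rho_t$ be the smallest $p\in\{1,2,4,\dots\}$ such that no unit of $B(i,R)$ is irregular at $(t,p)$. Then

$$
P(\rho_t>x)\le Cv(R)x^{-\alpha\nu}\qquad(x>0).
$$

For $x\ge1$, this is a union bound at the largest power of two not exceeding $x$. For $x<1$, it is trivial.

The pathwise fact applies to random radii. Hence the copies agree on $B(i,R/2)$ through period $T$ whenever $\sum_{t=2}^T\rho_t\le R/2$. Put $x=R/(4T)$. Since $\alpha\nu>1$, Markov's inequality gives

$$
P\Big(\sum_{t=2}^T\rho_t>\frac R2\Big)\le\frac4R\sum_{t=2}^TE(\rho_t-x)_+\le\frac{CT}{R}\,v(R)\,x^{1-\alpha\nu}\le CT^{\alpha\nu}v(R)^{1-\alpha}.
$$

Now use (4) with $p=R/2$. ∎

### A.3 Sums of Local Variables

For a partition $\mathcal P$ of $\mathcal N$, define the seminorm $\|g\|_{\mathcal P}$ by $\|g\|_{\mathcal P}^2=N^{-1}\sum_{J\in\mathcal P}E(\sum_{j\in J}g_j)^2$.

**Lemma A.3.** *Let Assumptions 1–4 hold. If each $g_j$ is a bounded function of the seeds in $B(j,R)$, then for every $J\subseteq\mathcal N$,*

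$$
\operatorname{Var}\Big(\sum_{j\in J}g_j\Big)\le Cv(R)\sum_{j\in J}\operatorname{Var}(g_j). \tag{6}
$$

*For a local array and any partition $\mathcal P$,*

$$
\|f-f^R\|_{\mathcal P}\le\tau(R):=C\sum_{k\ge0}\{v(R_k)\delta(R_k)\}^{1/2},\qquad\text{where }v(R_k)=2^kv(R). \tag{7}
$$

*Proof.* The Hoeffding decomposition (Efron and Stein, 1981) writes $g_j=\sum_{I\subseteq\mathcal N}g_{j,I}$. Components with different index sets are orthogonal, and $g_{j,I}=0$ unless $I\subseteq B(j,R)$. For each nonempty $I$, at most $Cv(R)$ units $j$ satisfy this inclusion. Apply Cauchy–Schwarz to $\sum_{j\in J}g_{j,I}$ and sum over $I$ to obtain (6).

For (7), write $f_j-f_j^R=\sum_k(f_j^{R_{k+1}}-f_j^{R_k})$. The $k$th increment is centered, depends on the seeds in $B(j,R_{k+1})$, and has variance at most $C\delta(R_k)$. Apply (6) and the triangle inequality. ∎

We use two classical results on martingale differences $\Delta_k$. Burkholder (1973) gives $E(\sum_k\Delta_k)^4\le CE(\sum_k\Delta_k^2)^2$. Theorem 2.3 of McLeish (1974) gives $\sum_k\Delta_k\to N(0,1)$ for a triangular array if $\max_k|\Delta_k|$ is bounded in $L^2$ and tends to zero in probability, and $\sum_k\Delta_k^2\to1$ in probability.

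**Lemma A.4.** *Let Assumption 3 hold. Let $F=\sum_jg_j$ have variance $\sigma^2$, where $|g_j|\le C$ and $g_j$ depends on the seeds in $B(j,R)$, with $R\ge1$. Put $\Lambda=v(R)$ in the spatial setting and $\Lambda=v(R)^3$ in the network setting. Then*

$$
E(F-EF)^4\le C(\sigma^4+\Lambda^2\sigma^2).
$$

*If $\Lambda/\sigma\to0$, then $(F-EF)/\sigma\to N(0,1)$.*

*Proof.* Group the seeds into independent vectors $\zeta_1,\zeta_2,\dots$, using cubes of side $R$ in space and single units in a network. Each $\zeta_k$ enters at most $h=Cv(R)$ summands. Together, those summands involve at most $\kappa$ groups, where $\kappa=5^\nu$ in space and $\kappa=Cv(2R)$ in a network. Thus $\kappa h\le C\Lambda$.

Let $\Delta_k=E[F\mid\zeta_1,\dots,\zeta_k]-E[F\mid\zeta_1,\dots,\zeta_{k-1}]$. Only summands involving $\zeta_k$ contribute. Hence $|\Delta_k|\le Ch$, and $\Delta_k$ depends only on groups that share a summand with $\zeta_k$. Sharing a summand is a symmetric relation, so $\Delta_k$ is independent of all but $\kappa^2$ of the differences. It follows that

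$$
E\sum_k\Delta_k^2=\sigma^2,\qquad \operatorname{Var}\Big(\sum_k\Delta_k^2\Big)\le\kappa^2\sum_kE\Delta_k^4\le C\Lambda^2\sigma^2 .
$$

The two classical results give the two claims. ∎

### A.4 Broadcast Schemes

The counterexamples spread news of a rare event through a block of units. Long jumps are made while few units carry the news, so each unit is unlikely to make one.

Let $\ell$ be the smallest power of two that is at least $\log_2N$. A *scheme of length $T_0$ and size $m$* consists of:

- an abelian group $G$ of order $m$ with a translation-invariant metric, partitioned into *cells* of $\ell$ elements;
- sets $D_1,\dots,D_{T_0+1}\subseteq G$, with $D_1=\{0\}$ and $D_{T_0+1}=G$;
- radii $p_1,\dots,p_{T_0}$, and possibly empty sets $E_{tu}$ within distance $p_t$ of $0$.

We require that, for every $t\le T_0$,

$$
D_{t+1}=\bigcup_{u\le t}(D_u+E_{tu}),\qquad |D_{t+1}|\,v(p_t)^\alpha\le CN. \tag{8}
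$$

We also require that, for each $x\in G$, every cell meeting $x-E_{t1}$ lies within distance $p_t$ of $x$.

**Lemma A.5.** *For large $N$, the following schemes exist.*

*(a) In either setting, for fixed $T_0$, there is a scheme of length $T_0$ and size $m\asymp N^{\chi_{T_0}/(1+\chi_{T_0})}$. In the spatial setting, the constants do not depend on $T_0$.*

*(b) In the spatial setting with $\alpha>1$, let $R$ be a power of two with $N^{1/4}\le R^\nu\le N$. There is a scheme of size $R^\nu$ and length at most $C(\log N+RN^{-1/(\alpha\nu)})$.*

*Proof.* (a) Put $z=N^{1/(1+\chi_{T_0})}$, and write $t=T_0+1-k$.

In space, let $r_k$ be the largest power of two not exceeding $z^{\chi_k/\nu}$. Take $G=(\mathbb Z/r_{T_0}\mathbb Z)^\nu$ with the maximum of the cyclic coordinate distances. Let the cells be segments along the first axis. Set $D_t=r_kG$ and $p_t=r_k$. Then $D_{t+1}=r_{k-1}G$ is a union of translates of $D_t$ by at most $r_k$, and

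$$
|D_{t+1}|v(p_t)^\alpha\le Cz^{\chi_{T_0}-\chi_{k-1}+\alpha\chi_k}=CN.
$$

Only the first step uses $D_1$, and $p_1$ exceeds the diameter of $G$. The cell requirement follows.

In a network, let $n_k$ be the largest power of two not exceeding $z^{\chi_k-\chi_{k-1}}$. Take $G=\prod_{k=1}^{T_0}\mathbb Z/n_k\mathbb Z$, with distance $\sum_k\mathbf 1\{x_k\ne y_k\}\log n_k$. Summing over the sets of coordinates that differ shows that a ball of radius $p$ has at most $2^{T_0}e^p$ elements. Set $D_t=\{x:x_1=\dots=x_k=0\}$ and $p_t=\log n_k$. Step $t$ frees coordinate $k$, and

$$
|D_{t+1}|v(p_t)^\alpha\le z^{\chi_{T_0}-\chi_{k-1}+\alpha(\chi_k-\chi_{k-1})}=N.
$$

Choose each cell inside a line in the last coordinate. Such lines have diameter $p_1$, so the cell requirement holds. In both settings, $m\asymp z^{\chi_{T_0}}$.

(b) Take $G=(\mathbb Z/R\mathbb Z)^\nu$, with metric and cells as in the spatial part of (a). Consider the scales $r=R/2,R/4,\dots,1$ in order. At scale $r$, for each coordinate vector $e$ in turn, replace the current set $D$ by $D\cup(D+re)$. This procedure ends with $G$.

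To carry out one replacement, translate a copy of $D$ in steps of length at most

$$
p(r)=\big\lceil(Nr^\nu/R^\nu)^{1/(\alpha\nu)}\big\rceil,
$$

and adjoin the original $D$ in the last step. Every set at scale $r$ has at most $(R/r)^\nu$ elements, so (8) holds with radius $p(r)$. The set $D_1$ is used only at scale $R/2$. At that scale, enlarge the radius by $\ell=o(p(R/2))$ to meet the cell requirement. The number of steps is at most

$$
\nu\sum_r\Big(1+\frac r{p(r)}\Big)\le C\log N+CR^{1/\alpha}N^{-1/(\alpha\nu)}\sum_rr^{1-1/\alpha}\le C\big(\log N+RN^{-1/(\alpha\nu)}\big).\qquad∎
$$

## B Proofs

### B.1 Proof for Theorem 1

We first choose a truncation radius. In case (a), let $v(R)=N^{1/8}$. Since $1/\chi_T>1$, Lemma A.2(a) gives $\tau(R)^2\le Cv(R)^{1-1/\chi_T}$.

In case (b), $\alpha>2$ and the condition is equivalent to $V:=T^{\alpha\nu/(\alpha-2)}=o(\sqrt N)$. Let $v(R)=(V\sqrt N)^{1/2}$. Lemma A.2(b) gives $\tau(R)^2\le C\{V/v(R)\}^{\alpha-2}$.

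In both cases, with $\Lambda$ as in Lemma A.4,

$$
\tau(R)\to0,\qquad \Lambda=o(\sqrt N). \tag{9}
$$

By (6) and (7), every local array therefore satisfies

$$
\operatorname{Var}(\bar f)\le Cv(R)/N=o(N^{-1/2}). \tag{10}
$$

If also $N\operatorname{Var}(\bar f)\ge c$, then (7) shows that replacing $f$ by $f^R$ changes the standardized sum by $o(1)$ in $L^2$. Lemma A.4 and (9) then give

$$
(\bar f-E\bar f)/\operatorname{Var}(\bar f)^{1/2}\to N(0,1). \tag{11}
$$

Now let $u$ be any deterministic sequence of unit vectors, and take $f_j=u'\psi_j$. We have $E\bar\psi=0$, so $\bar\psi\to0$ in probability by (10). By Lemma A.1, $\sqrt N\,u'(\hat\beta-\beta)-\sqrt N\bar f\to0$ in $L^2$. The standard deviations of the two terms thus differ by $o(1)$. Assumption 5 and (11) yield

$$
\frac{\sqrt N\,u'\{\hat\beta(d)-\beta(d)\}}{\{u'\Sigma_N(d)u\}^{1/2}}\to N(0,1).
$$

For a fixed unit vector $e$, take $u$ proportional to $\Sigma_N(d)^{-1/2}e$. The Cramér–Wold device completes the proof. ∎

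### B.2 Proof for Theorem 2

Lemma A.5 supplies a scheme of length $T_0\le T$ with

$$
m\ge c\sqrt N,\qquad m=o(N). \tag{12}
$$

In case (b), take $R^\nu$ to be a sufficiently small constant multiple of $\sqrt N$, up to rounding. The length is then at most $T$, because $T\ge cN^{(1/2-1/\alpha)/\nu}$ and this grows faster than $\log N$.

**Step 1: the population.** Form $n_B=\lfloor N/(2m)\rfloor$ copies of $G$, called *blocks*. Call the remaining units, at least $N/2$ in number, *bystanders*.

In a network, put any two units that are not in a common block at distance $\log N$. Since distances within a block are at most $\log m$, this is a metric, and it satisfies Assumption 3.

In space, fold each cycle $\mathbb Z/R\mathbb Z$ onto $\{0,\dots,R-1\}$, where $R$ is the side length of $G$. The fold sends $x$ to $2x$ if $x<R/2$ and to $2(R-x)-1$ otherwise. It is a bijection that at most doubles distances. Place the blocks on disjoint cubes of $\mathbb Z^\nu$, and the bystanders on other lattice points. The growth bound again holds.

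Assign all treatments by independent fair coins. Let $\ell_0=\lceil\log_2N\rceil\le\ell$, and give the members of each cell distinct labels in $\{0,1\}^{\ell_0}$. A member is a *source* if the first-period treatments of the cell's first $\ell_0$ members spell its label. Each unit in a block is a source with probability $2^{-\ell_0}\le1/N$. A block contains a source with probability

$$
q=1-(1-\ell2^{-\ell_0})^{m/\ell}\asymp m/N .
$$

Within a block, let $\Xi$ be the set of sources and put $F_t=\Xi+D_t$. By (8),

$$
x\in F_{t+1}\iff x-e\in F_u\ \text{ for some }u\le t\text{ and }e\in E_{tu}. \tag{13}
$$

Set $X_j^{(t)}=L_j^{(t)}=\mathbf 1\{j\in F_t\}$ for $2\le t\le T_0$, and set all other confounders to zero. Let $I_j=\mathbf 1\{j\in F_{T_0+1}\}$, which indicates whether the block contains a source. For a chosen $t^*\in\mathcal T$, set $Y_j=A_j^{(t^*)}I_j$.

Divide the bystanders as evenly as possible among the types $(a_j,y_j)\in\{0,1\}^{\mathcal T}\times\{-1,1\}$, and set $Y_j=y_j\mathbf 1\{A_j^{\mathcal T}=a_j\}$.

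**Step 2: the assumptions.** Assumptions 1–3 are immediate. By (13) and the cell requirement, $\mathbf 1\{j\in F_{t+1}\}$ is a function of states through period $t$ within a radius $p'$ satisfying $v(p')\le Cv(p_t)$. It equals one with probability at most

$$
|D_{t+1}|/N\le Cv(p')^{-\alpha}.
$$

Approximate it by zero when $p<p'$ and by itself when $p\ge p'$. Doing the same for the outcomes in the blocks verifies Assumption 4. A bystander's outcome depends only on its own treatments.

Blocks and bystanders are mutually independent, so $E\|\bar\psi\|^2\le Cm/N\to0$. By Lemma A.1, it suffices to verify Assumption 5 for $\sqrt N(\bar\varepsilon(a))_a$. For a bystander and a vector $u$, write $\sum_au_a\varepsilon_j(a)=y_jP+Q$, where

$$
P=2^su_{a_j}\mathbf 1\{A_j^{\mathcal T}=a_j\},\qquad Q=-\sum_au_aw_j(a)\mu(a;0).
$$

Two bystanders with the same $a_j$ and opposite signs contribute the variance

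$$
\operatorname{Var}(Q+P)+\operatorname{Var}(Q-P)\ge2\operatorname{Var}(P)=2(2^s-1)u_{a_j}^2 .
$$

There are at least $cN$ disjoint pairs of this kind for each history. Assumption 5 follows.

**Step 3: the limit law.** Write $w_j=w_j(\mathbf 1)$. For block $k$, let $I_{[k]}$ be the common value of $I_j$, and let $W_k$ be the sum of $w_j-1$ over the block. Let $Z=\sum_kI_{[k]}$, and let $\Gamma$ be the centered sum of $w_jY_j$ over bystanders. Since $E\bar\varepsilon(\mathbf 1)=0$,

$$
N\bar\varepsilon(\mathbf 1)=m(Z-EZ)+\Gamma+\sum_k\big(I_{[k]}W_k-E[I_{[k]}W_k]\big)-\mu(\mathbf 1;0)\sum_{j=1}^N(w_j-1). \tag{14}
$$

By independence, Cauchy–Schwarz and (3), the third term has variance at most $Cn_Bm\sqrt q=o(N)$. The fourth is $o_P(\sqrt N)$, because $\mu(\mathbf 1;0)=O(m/N)$.

The variable $Z$ is binomial, with $q\to0$ and $n_Bq\asymp1$. The variable $\Gamma$ is independent of $Z$ and is a sum of independent bounded variables. By (12) and $\bar w\to1$, every subsequence has a further subsequence along which

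$$
\frac Nm\{\hat\mu(\mathbf 1;0)-\mu(\mathbf 1;0)\}\to\{\operatorname{Poisson}(\lambda)-\lambda\}+N(0,\sigma^2).
$$

Here $\lambda>0$, $\sigma\ge0$, and the two terms are independent. The limit has third cumulant $\lambda$, so it is neither degenerate nor normal. By the convergence of types theorem, no other centering and scaling gives a standard normal limit.

**Step 4: transmission through treatments alone.** Under the strict conditions, Lemma A.5 supplies a scheme for some exponent $\alpha'>\alpha$, with $T_0\le\min(T,N)$ and $c\sqrt N\le m\le N^{1-c}$. We transmit its signals by a repetition code.

Replace each element of $G$ by a *team* of $h$ units, where $80\log N\le h\le C\log N$. In space, a team is a lattice cube. In a network, it is an extra coordinate of weight $\log h$. Use $\lfloor N/(2mh)\rfloor$ blocks. Define sources as before, using one representative of each team and labels of length $\lceil\log_2(N/h)\rceil$.

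Say that a team *reports* in period $u\ge2$ if more than half of its members are treated. Define the confounders in periods $2,\dots,T_0$, and the indicator $I_j$, by rule (13), with reports replacing membership in $F_u$ for $u\ge2$. Set all other confounders to $1/2$, let $\pi_j^{(t)}=(1+2L_j^{(t)})/4$, and define outcomes as before. By Hoeffding's inequality, a report in periods $2,\dots,T_0$ differs from the team's common confounder with probability at most $e^{-h/8}\le N^{-10}$. Outside an event of probability $N^{-8}$, the construction therefore reproduces the sets $F_t$.

Consider the indicator computed at step $t$, and put $x=|D_{t+1}|/N$, so that $N^{-1}\le x\le N^{-c}$. It depends only on treatments within a radius $p'$ with $v(p')\le Chv(p_t)$. It equals one with probability at most $Chx$.

The same probability bound holds at the mixed treatment array in (2). The first-period entries of that array are still fair coins, so the source terms in (13) contribute at most $hx$. In each of the two original copies, the probability that some team consulted in (13) has confounder one in the consulted period is at most $hx+N^{-8}$. If a team has confounder zero in both copies, then given the two pasts, its mixed treatments are independent Bernoulli$(1/4)$ variables. All such teams together produce a report with probability at most $N^{-8}$.

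The left side of (2) is thus zero for $p\ge p'$ and at most $Chx$ for $p<p'$. By (8) with exponent $\alpha'$,

$$
hx\,v(p')^\alpha\le Ch^{1+\alpha}x^{1-\alpha/\alpha'}\to0 .
$$

Hence all outcomes and confounders satisfy (2), and Assumption 4 holds with $X$ empty. Blocks remain independent, and (3) still applies. The proof of Assumption 5 and Step 3 go through with $mh$ in place of $m$, since reporting errors change (14) by $O(N^{-7})$ in $L^1$. ∎

### B.3 Proof for Theorem 3

**Upper bounds.** By Lemma A.1, it suffices to bound $E|\bar f-E\bar f|$ for a local array.

For (a), write $\chi=\chi_T$, let $v(R_k)=2^k$, and choose $k^*$ with $2^{k^*}\asymp N^{\chi/(1+\chi)}$. Telescope $f^{R_{k^*}}$ over these radii. Apply (6) to each increment, and bound $f-f^{R_{k^*}}$ in $L^1$. Since $\chi>1$, Lemma A.2(a) gives

$$
E|\bar f-E\bar f|\le\frac C{\sqrt N}\sum_{k=0}^{k^*}2^{k(1-1/\chi)/2}+C2^{-k^*/\chi}\le CN^{-1/(1+\chi)} .
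$$

For (b), the condition is equivalent to $V:=T^{\alpha\nu/(\alpha-1)}=o(N)$. Take $v(R)=(VN)^{1/2}$. By (6) and Lemma A.2(b),

$$
E|\bar f-E\bar f|\le C\{v(R)/N\}^{1/2}+C\{V/v(R)\}^{\alpha-1}\to0 .
$$

**Lower bounds.** Use the population of Step 1 in Section B.2. For (a), Lemma A.5(a) gives $m/N\asymp N^{-1/(1+\chi_T)}$. For (b), apply Lemma A.5(b) with $m=R^\nu$ a sufficiently small constant multiple of $N$, up to rounding. Then $m\le N/2$ and the length is at most $T$. The verification of Assumptions 1–4 did not use (12).

Define a second population by setting all outcomes in the blocks to zero and changing nothing else. The two populations produce identical data on the event $Z=0$, which has probability at least $1-n_Bm/N\ge1/2$.

The weight $w_j$ has mean one and is independent of the sources outside the cell of unit $j$. Hence $E[w_jI_j]\ge cm/N$. At least $N/4$ units lie in blocks, so the two values of $\mu(\mathbf 1;0)$ differ by at least $cm/N$. On $Z=0$, any estimate is at least half this distance from one of them. For one of the two populations, that error occurs with probability at least $1/4$. ∎

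### B.4 Proof for Theorem 4

Let $\mathcal P_\omega$ be the partition of the units induced by a grid of mesh $b$ with a uniform random shift $\omega$. Then $K_{ij}$ is the probability that $i$ and $j$ lie in the same cube. Thus

$$
Q(g):=\frac1N\sum_{i,j}K_{ij}g_ig_j=\frac1NE_\omega\sum_{J\in\mathcal P_\omega}\Big(\sum_{j\in J}g_j\Big)^2 .
$$

It follows that $\hat\Sigma(d)$ is positive semidefinite and that $Q^{1/2}$ is a seminorm. Each cube holds at most $C\sqrt N$ units, so $Q(g)\le C\sqrt N\max_jg_j^2$.

Let $f_j=u'\psi_j$ and $\hat f_j=u'\hat\psi_j$. Take $R$ as in Section B.1, so that $R/b\to0$. By (10) and Lemma A.1, $\max_j|\hat f_j-f_j|=o_P(N^{-1/4})$. By (7), $EQ(f-f^R)\le\tau(R)^2\to0$. Hence

$$
\{u'\hat\Sigma(d)u\}^{1/2}=Q(f^R)^{1/2}+o_P(1). \tag{15}
$$

We first bound the mean of $Q(f^R)$. For each nonempty $I$, the units whose Hoeffding component $f^R_{j,I}$ is nonzero form a set of diameter at most $2R$. They lie in a single cube with probability at least $1-2\nu R/b$. By orthogonality, and after dropping nonnegative terms,

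$$
EQ(f^R)\ge\Big(1-\frac{2\nu R}b\Big)\frac1N\operatorname{Var}\Big(\sum_jf_j^R\Big)=\{1-o(1)\}\,u'\Sigma_N(d)u . \tag{16}
$$

To bound the variance, fix $\omega$. Let $F_J=\sum_{j\in J}f_j^R$ have mean $e_J$ and variance $\sigma_J^2$. By (6), $\sigma_J^2\le Cv(R)\sqrt N$. Lemma A.4 gives

$$
\operatorname{Var}(F_J^2)\le8e_J^2\sigma_J^2+C\{\sigma_J^4+v(R)^2\sigma_J^2\}\le Cv(R)\sqrt N\,EF_J^2 .
$$

Once $2R<b$, sums over nonadjacent cubes are independent. Summing over cubes and applying Jensen's inequality in $\omega$, we obtain

$$
\operatorname{Var}\{Q(f^R)\}\le Cv(R)N^{-1/2}EQ(f^R)=o(1)\,EQ(f^R).
$$

Since $EQ(f^R)\ge c$, it follows that $Q(f^R)/EQ(f^R)\to1$ in probability. Together with (15) and (16), this proves the probability bound. Coverage follows from Theorem 1. ∎

### B.5 Proof for Proposition 1

Given the past, the scores $\xi_{jt}$ are independent, centered and bounded, so $\bar\xi_t=O_P(N^{-1/2})$. The average log likelihood is concave and has bounded third derivatives. Its negative Hessian at $\gamma_t$ is an average of local arrays with mean $\mathcal I_t$, and so equals $\mathcal I_t+o_P(1)$ by (10). Taylor expansion and concavity give

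$$
\hat\gamma_t-\gamma_t=\mathcal I_t^{-1}\bar\xi_t+o_P(N^{-1/2}).
$$

The weights have bounded first and second derivatives near the true parameters, and $\partial w_j(a)/\partial\gamma_t=-w_j(a)\xi_{jt}$. By (10), $N^{-1}\sum_j\psi_j\xi_{jt}'=H_t+o_P(N^{-1/4})$. Substituting the estimated weights therefore changes $\bar\psi$ to $\bar\phi+o_P(N^{-1/2})$. The estimated weights average to $1+O_P(N^{-1/2})$, and $\bar\phi=o_P(1)$. Hence

$$
\hat\beta(d)-\beta(d)=\bar\phi+o_P(N^{-1/2}).
$$

The array $u'\phi_j$ is local and $E\bar\phi=0$, so (11) gives asymptotic normality as in Section B.1.

Finally, (10) shows that every plug-in quantity has error $o_P(N^{-1/4})$. Thus $\max_j\|\hat\phi_j-\phi_j\|=o_P(N^{-1/4})$, and Section B.4 applies with $f_j=u'\phi_j$. ∎

### B.6 Proof for Proposition 2

For $\alpha=2$, we have $\chi_T=1-2^{-T}$ and $1/\chi_T\ge1+2^{-T}$. Take $v(R)=N^{1/8}$. The uniform bound in Lemma A.2(a) gives

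$$
\tau(R)\le CT^C\,2^T\exp\big(-2^{-T-4}\log N\big).
$$

This tends to zero when $T\le(1-\epsilon)\log_2\log N$. Then (9) holds, and the rest of Section B.1 is unchanged.

For the converse, take $T_0=\lceil\log_2\log N\rceil\le T$. The constants in the spatial scheme of Lemma A.5(a) do not depend on $T_0$, and

$$
\tfrac12-2^{-T_0-1}\le\frac{\chi_{T_0}}{1+\chi_{T_0}}\le\tfrac12 .
$$

The scheme therefore has size $m\asymp\sqrt N$. Condition (12) holds, and Steps 1–3 of Section B.2 apply. ∎
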